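\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[margin=1.05in]{geometry}
\usepackage[hidelinks]{hyperref}

\setlist{nosep,leftmargin=*}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
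\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{How Does the Best Sampling Temperature Scale with the Budget?}\\
A Temperature Law and a Log-Concavity Dichotomy for Pass@\(k\)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sampling temperature \(t_k\) that maximizes pass@\(k\) usually grows with
\(k\). Existing theory for language models gives sufficient conditions for this
direction of movement. We determine the value of \(t_k\), its speed, and its
direction at all large budgets, for multi-step tasks with a smooth distribution
of lengths.

Let \(\theta_k\) be the local power-law exponent at which the gain from one more
sample decays at the optimum. For a Gibbs sampler calibrated at temperature
\(\tau\), we prove
\[
\frac{t_k}{\tau}=\theta_k-\frac1{\log k}+o\!\left(\frac1{\log k}\right).
\]
No other feature of the model enters. Outside a borderline case there are exactly
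two regimes. If the size-biased length distribution has a log-concave tail, then
\(t_k\) strictly rises, and using \(t_k\) for every sample beats every other
schedule of temperatures. If the tail is log-convex, then \(t_k\) strictly falls,
and moving one sample to any other temperature improves pass@\(k\).

The law follows from a general theorem that needs no calibration. It proves that
pass@\(k\) is single-peaked in temperature, and it reduces the optimization to
that of a risk-sensitive log loss with risk parameter \(\theta_k-1-1/\log k\). It
covers tokenwise and sequence-level sampling from almost every finite-context
language model whose loss has an interior minimizer. All results are asymptotic in
\(k\), and we report no experiments.
\end{abstract}

\section{Introduction}

Under pass@\(k\), a task is solved when at least one of \(k\) samples is accepted.
The best temperature for this objective depends on the budget. For one Codex model
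it was \(0.2\) at \(k=1\) and \(0.8\) at \(k=100\) \cite{chen}. Later measurements
show the same trend \cite{chow,du}. They also show that the performance curve has
one peak and that the peak moves slowly at large budgets \cite{du}. Portfolios of
temperatures can help \cite{zhang,wu}, although their advantage over one
temperature tuned to the budget is usually modest \cite{orly}.

For one fixed task the best temperature does not depend on \(k\) \cite{slocum}, so
these are facts about populations of tasks. Jeong \cite{jeong} proved that the
population optimum is nondecreasing under two hypotheses: heating is
proportionally more helpful on tasks with lower success probability, and every
pass@\(k\) curve is single-peaked. That paper does not derive either hypothesis
for a language model, and it locates the optimum only for two strata with affine
responses. Papagiannis, Grama and Szpankowski \cite{pgs} obtain a rising
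temperature by imposing an entropy floor that depends on \(k\).

We take up the quantitative question behind this work.
\begin{quote}
Given a language model and a benchmark, what is the best temperature at budget
\(k\), exactly when does it rise, and when is one temperature enough?
\end{quote}
Our answer rests on the fact that tasks differ in the number of steps they
require. Success probabilities multiply along a solution, so the tasks at the
margin at budget \(k\) have length of order \(\log k\). The slope of the
logarithm of the length distribution at that point sets the temperature. Its
curvature sets the direction of movement and, for a calibrated model, decides
whether a portfolio helps.

Our contributions are:
\begin{enumerate}
\item a temperature--budget theorem that gives single-peakedness, a formula for
\(t_k\) with error \(o(1/\log k)\), and the asymptotics of each increment
\(t_{k+1}-t_k\) (Theorem~\ref{thm:main});
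\item for calibrated Gibbs samplers, the law
\(t_k/\tau\approx\theta_k-1/\log k\) and, outside a borderline case, the
equivalence of three properties: a rising temperature, optimality of one
temperature among all schedules, and log-concavity of the size-biased length
distribution (Theorem~\ref{thm:dichotomy});
\item a verification of the modeling hypotheses for almost every finite-context
autoregressive model, and a weaker bound for calibrated models with arbitrary
memory (Section~\ref{sec:lm}).
\end{enumerate}

The tools are classical: Mellin inversion, the spectral method for Markov chains
\cite{nagaev}, and weighted renewal theory \cite{borovkov}. The fact that
temperature \(1+\rho\) minimizes the \(\rho\)th inverse moment of the success
probability comes from the literature on guessing
\cite{arikan,hanawal,boztas,salamatian}. What we add is the value of \(\rho\) that
a budget selects, to a precision that resolves single increments of \(k\), and the
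dichotomy that follows.

\section{Population pass@k for multi-step tasks}
\label{sec:setup}

Temperatures range over \(I=[\underline t,\overline t]\subset(0,\infty)\). A task
has a length \(n\ge1\) and a one-sample success probability \(p_t\). Samples are
independent given the task, and verification is exact. Let \(\E_n\) average over
tasks of length \(n\), give that length a weight \(w_n>0\), and write
\(\E=\sum_nw_n\E_n\). Then
\[
A_k(t)=\E\bigl[1-(1-p_t)^k\bigr].
\]
Rescaling the weights does not move a maximizer, so we do not normalize them. We
also allow nonsummable weights such as \(w_n=1\), which describe a benchmark whose
lengths extend well beyond what the budget can solve (Remark~\ref{rem:scope}). The
local decay exponent of marginal returns is
\begin{equation}
\theta_k(t)=k\left(1-\frac{A_{k+1}(t)-A_k(t)}{A_k(t)-A_{k-1}(t)}\right)
=\frac{k\,\E[p_t^2(1-p_t)^{k-1}]}{\E[p_t(1-p_t)^{k-1}]}.
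\label{eq:theta}
\end{equation}
If the increments of \(A_k\) are proportional to \(k^{-\theta}\), it tends to
\(\theta\). Thus \(\theta=1\) corresponds to growth linear in \(\log k\), and
\(\theta=1+\alpha\) to a failure rate of order \(k^{-\alpha}\).

Write \(L_n(t)=-\log p_t\) for a task of length \(n\). Logarithms are natural, and
\(c,C\) denote positive constants that may change from line to line.

\begin{assumption}[Multi-step tasks]
\label{ass:steps}
There are an irreducible aperiodic finite Markov chain \((S_j)_{j\ge0}\) and
random \(C^\infty\) functions \(\xi_j\) on \(I\) such that
\[
L_n(t)=\xi_1(t)+\dots+\xi_n(t)+g_n(S_0,t)\ge0 .
\]
Given the past, the law of \((S_j,\xi_j)\) depends only on \(S_{j-1}\). The
function \(\xi_j\) and each of its derivatives are bounded by deterministic
constants. The functions \(g_n(i,\cdot)\) are deterministic and converge
exponentially fast in \(C^2(I)\) to \(C^\infty\) limits. Finally, there are a
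state \(i_0\) and a possible return time \(m_0\) with the following property. If
\(W,W'\) are independent copies of \(\sum_{j\le m_0}\xi_j(t)\) given
\(S_0=S_{m_0}=i_0\), then
\begin{equation}
\E\bigl[1-\cos\omega(W-W')\bigr]\ge c|\omega|^{-C}
\qquad(|\omega|\ge1,\ t\in I).
\label{eq:nonlattice}
\end{equation}
\end{assumption}

For tokenwise sampling, \(g_n=0\) and \(e^{-\xi_j(t)}\) is the probability of
carrying out step \(j\) correctly. A step may have many accepted wordings,
provided that the choice among them does not affect later steps. The term \(g_n\)
accommodates the normalizer of a sequence-level sampler. Condition
\eqref{eq:nonlattice} keeps log probabilities away from a lattice.
Proposition~\ref{prop:lm} shows that it is generic.

\subsection{Background: the risk-sensitive log loss}

For \(z\in\mathbb C\) and \(s,t\in I\), put
\[
M_n(z;s,t)=\E_n\bigl[p_s\,p_t^{-1-z}\bigr].
\]
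The symbol \(\partial\) will stand for any partial derivative in \((s,t)\) of
order zero, one or two. The next lemma is a standard use of the spectral method.
Appendix~\ref{app:spectral} proves it.

\begin{lemma}[Spectral estimates]
\label{lem:spectral}
Under Assumption~\ref{ass:steps}, the following hold uniformly for \(s,t\in I\)
and \(\re z\) in any compact interval.
\begin{enumerate}[label=(\alph*)]
\item For small \(|\im z|\), we have \(M_n=e^{n\Lambda+G}(1+R_n)\) with
\(\partial R_n=O(e^{-cn})\). The functions \(\Lambda(z;s,t)\) and \(G(z;s,t)\) are
smooth, holomorphic in \(z\), and real for real \(z\).
\item For \(|\im z|\) bounded away from zero and every \(J\),
\(|\partial M_n(z)|\le C_Jn^{-J}(1+|z|)^{C_J}e^{n\Lambda(\re z)}\).
\item For real \(z\), \(\Lambda_z>0\) and \(\Lambda_{zz}>0\).
\end{enumerate}
\end{lemma}

The risk-sensitive log loss per step is
\[
\ell(\rho,t)=\lim_{n\to\infty}\frac{\log\E_n[p_t^{-\rho}]}{n\rho}
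=\frac{\Lambda(\rho;t,t)}{\rho}.
\]
It extends smoothly to \(\rho=0\), where it is the ordinary log loss per step. Put
\(D(z,t)=-\Lambda_s(z;t,t)\) and \(d(z,t)=-G_s(z;t,t)\). Part (a) gives
\begin{equation}
\frac{\E_n[L_n'(t)\,p_t^{-z}]}{\E_n[p_t^{-z}]}=nD(z,t)+d(z,t)+O(e^{-cn}).
\label{eq:slope}
\end{equation}
The left side, multiplied by \(z\), is the derivative of
\(t\mapsto\log M_n(z;t,t)\). Hence
\begin{equation}
\frac{\mathrm d}{\mathrm dt}\Lambda(z;t,t)=zD,\qquad
\frac{\mathrm d}{\mathrm dt}G(z;t,t)=zd,\qquad D=\partial_t\ell .
\label{eq:diagonal}
\end{equation}
The term \(d\) is an end effect. It vanishes when the steps are i.i.d.\ and
\(g_n=0\).

\section{A temperature--budget theorem}
\label{sec:main}

\begin{assumption}[Interior minimizer of the loss]
\label{ass:loss}
For some \(\bar\rho\ge0\) and each \(\rho\in[0,\bar\rho]\), the function
\(\ell(\rho,\cdot)\) has exactly one critical point \(T(\rho)\) in \(I\). This
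point is interior, and \(D_t(\rho,T(\rho))>0\).
\end{assumption}

For the models of Sections~\ref{sec:phase} and~\ref{sec:lm}, convexity supplies
everything here except interiority. By compactness and the implicit function
theorem, \(T\) extends smoothly to a neighborhood of \([0,\bar\rho]\). There
\(T'=-D_z/D_t\), and \(D(\rho,t)/(t-T(\rho))\ge c\) for \(t\ne T(\rho)\). The
function \(\Lambda^*(\rho)=\rho\,\ell(\rho,T(\rho))\) has derivative
\(\Lambda_z>0\).

\begin{assumption}[Smooth lengths]
\label{ass:length}
The size-biased weights are \(nw_n=e^{-\phi(n)}\), where \(\phi\in C^3[1,\infty)\).
With \(\delta(x)=|\phi''(x)|+x^{-2}\), there are \(C_0\) and \(\gamma\in(0,1)\)
such that
\[
|\phi''(x)|\le C_0x^{-1-\gamma},\qquad |\phi'''(x)|\le C_0\,\delta(x)/x .
\]
The limit \(b=\lim_{x\to\infty}\phi'(x)\) lies in \([0,\Lambda^*(\bar\rho)]\).
\end{assumption}

Flat, geometric, gamma, power-law, lognormal and stretched-exponential weights all
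have this regularity. The upper bound on \(b\) keeps the optimum inside \(I\).
Define \(\alpha\in[0,\bar\rho]\) by \(\Lambda^*(\alpha)=b\), and set
\[
\mu_*=(\Lambda^*)'(\alpha),\qquad
\kappa=\mu_*\frac{d}{D_t}\bigl(\alpha,T(\alpha)\bigr),\qquad
u=\log k,\qquad n_k=\frac u{\mu_*}.
\]
The three assumptions are in force throughout this section. All estimates are for
\(k\to\infty\), uniformly in \(s,t\) and over all \(\phi\) with the same
\(C_0,\gamma\). A quantity is \emph{negligible} if it is \(O(u^{-J})\) for every
\(J\).

\subsection{Localization in length}

We study pass@\(k\) through the two functions
\[
\Psi_j(s,t)=\E\bigl[kp_s\,(kp_t)^j(1-p_t)^{k-1}\bigr],\qquad j=0,1 .
\]
We have \(\Lambda(-1;s,t)=\Lambda(-1;s,s)<\Lambda(0;s,s)=0\), so
\(\E_np_s=O(e^{-cn})\). Also \(w_n\le e^{o(n)}\) and \(L_n',L_n''=O(n)\). Therefore
the series for \(A_k\) and \(\Psi_j\) converge and can be differentiated twice
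termwise. On the diagonal \(s=t\),
\begin{equation}
A_k'=\partial_s\Psi_0,\qquad
\theta_k(t)=\frac{\Psi_1}{\Psi_0},\qquad
A_{k+1}'=\frac{k+1}{k}\left(A_k'-\frac{\partial_s\Psi_1}{k}\right).
\label{eq:identities}
\end{equation}

For given \(s,t,u\), define a risk level \(\rho\) and an active length \(x\) by
\begin{equation}
\Lambda(\rho;s,t)=\phi'(x),\qquad x\mu=u,\qquad
\text{where }\mu=\Lambda_z(\rho;s,t).
\label{eq:saddle}
\end{equation}
Since \(\Lambda(-1;s,t)<0\le b\), the roots of \(\Lambda(\cdot;s,t)=b\) lie in a
compact subset of \((-1,\infty)\). Fix a slightly larger compact interval in
\((-1,\infty)\). On it, \(\Lambda-\phi'(u/\Lambda_z)\) differs from \(\Lambda-b\)
by \(O(u^{-\gamma})\) in \(C^1\). So for large \(u\) the system \eqref{eq:saddle}
has a unique solution there, \(\rho\) is within \(O(u^{-\gamma})\) of the root,
and \(x\asymp u\).

Treating \(n\) as a real variable, put
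\[
r(n)=\phi(n)-\phi(x)-\phi'(x)(n-x),\qquad v(n)=e^{-r(n)},\qquad
\psi(\omega)=\Lambda(\rho+\ii\omega)-\Lambda(\rho).
\]
Choose \(\omega_0>0\) so that Lemma~\ref{lem:spectral}(a) applies on
\(|z-\rho|\le2\omega_0\) and \(\re\psi(\omega)\le-c\omega^2\) for
\(|\omega|\le\omega_0\). Let \(\chi\) be a smooth even cutoff, supported in
\([-\omega_0,\omega_0]\) and equal to one near zero. Call
\(|n-x|\le u^{1/2+\gamma/4}\) the \emph{window}. For a function \(f\) of the length
and a holomorphic function \(a\), define, with \(z=\rho+\ii\omega\),
\begin{equation}
\br fa=\sum_{n\text{ in the window}}f(n)\,\frac\mu{2\pi}\int
\chi(\omega)\,\frac{\Gamma(1+z)e^{G(z)}}{\Gamma(1+\rho)e^{G(\rho)}}\,
a(z)\,e^{n\psi(\omega)-\ii\omega u}\dd\omega .
\label{eq:bracket}
\end{equation}
This is real when \(f\) and \(a\) are real on the real line. Finally let
\[
N=\mu^{-1}k^{-\rho}\,\Gamma(1+\rho)\exp\{G(\rho)-\phi(x)+x\phi'(x)\}>0 .
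\]

\begin{lemma}[Localization]
\label{lem:local}
Let \(j\in\{0,1\}\) and let \(k\) be large. For every \(n\ge1\), the contribution
of length \(n\) to \(\partial\Psi_j\) has absolute value at most
\begin{equation}
CNn\exp\{-c(n-x)^2/(n+x)\}.
\label{eq:tail}
\end{equation}
If \(\partial e^{n\Lambda+G}=(a_0+na_1+n^2a_2)e^{n\Lambda+G}\), then, up to a
negligible error,
\begin{equation}
\frac{\partial\Psi_j}{N}
=\br{v/n}{(1+z)^ja_0}+\br{v}{(1+z)^ja_1}+\br{nv}{(1+z)^ja_2}.
\label{eq:local}
\end{equation}
\end{lemma}

\begin{proof}
The beta integral gives
\[
B_{k,j}(z):=\int_0^1p^{z-1}(kp)^{1+j}(1-p)^{k-1}\dd p
=\left(\frac{k(1+z)}{k+1+z}\right)^{j}\prod_{l=1}^k\Bigl(1+\frac zl\Bigr)^{-1}.
\]
Let \(\re z\) range over a compact subset of \((-1,\infty)\). Bound all but finitely
many factors of the product by their values at \(\re z\). This gives
\(|B_{k,j}(z)|\le C_Jk^{-\re z}(1+|z|)^{-J}\) for every \(J\) and all \(k>J\). For
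bounded \(z\), we have \(k^zB_{k,j}(z)=(1+z)^j\Gamma(1+z)+O(1/k)\). By Mellin
inversion, length \(n\) contributes
\begin{equation}
\frac{w_n}{2\pi\ii}\int_{\re z=\rho+\sigma}B_{k,j}(z)\,\partial M_n(z;s,t)\dd z
\label{eq:mellin}
\end{equation}
for any small real \(\sigma\). Since
\(|\partial M_n(z)|\le Cn^2(1+|z|)^2e^{n\Lambda(\re z)}\), equation
\eqref{eq:saddle} shows that \eqref{eq:mellin} is bounded by
\[
CNn\exp\{-r(n)+\sigma\mu(n-x)+Cn\sigma^2\}.
\]
For all \(n\ge1\) we have \(|r(n)|\le Cx^{-\gamma}(n-x)^2/(n+x)\). For
\(x/2\le n\le2x\) this follows from the bound on \(\phi''\). For other \(n\) it
follows by integrating \(|\phi'(y)-\phi'(x)|\le C\min(x,y)^{-\gamma}\). Taking
\(\sigma=-c(n-x)/(n+x)\) with a small \(c\) proves \eqref{eq:tail}. In particular,
lengths outside the window contribute \(N\) times a negligible amount.

Inside the window \(v\) is bounded, and we take \(\sigma=0\). After division by
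\(N\), the part of \eqref{eq:mellin} weighted by \(1-\chi\) is negligible, by
Lemma~\ref{lem:spectral}(b) and the decay of \(B_{k,j}\). In the part weighted by
\(\chi\), replace \(M_n\) by \(e^{n\Lambda+G}\) and \(k^zB_{k,j}\) by its limit.
Both errors are negligible. The identity
\(w_ne^{n\Lambda(\rho)}=e^{-\phi(x)+x\phi'(x)}v(n)/n\) now gives \eqref{eq:local}.
\end{proof}

The next lemma evaluates the brackets. Each factor \(z-\rho\) acts as the operator
\(-\mu^{-1}\mathrm d/\mathrm dn\) on the weights. Put \(V_n=1+|n-x|/\sqrt u\) and
\(\|f\|=\sup|f(n)|/V_n^3\), where the supremum is over real \(n\) within distance
two of the window.

\begin{lemma}[Weighted renewal rule]
\label{lem:rule}
Let \(a\) be holomorphic and uniformly bounded on \(|z-\rho|\le2\omega_0\). Let
\(f\in C^2\), let \(f_0\) be a number, and suppose that \(\|f\|\) and \(|f_0|\) are
bounded by a power of \(u\). For \(j\in\{0,1,2\}\), up to a negligible error,
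\[
\br f{(z-\rho)^ja}=\bigl(a(\rho)+o(1)\bigr)(-\mu)^{-j}f_0
+O\bigl(\|f^{(j)}-f_0\|\bigr).
\]
\end{lemma}

\begin{proof}
Let \(\mathcal A\) be supported in \([-\omega_0,\omega_0]\), with uniform bounds on
\(\mathcal A\) and on each of its derivatives. Write
\[
\mathcal J_n[\mathcal A]=\frac\mu{2\pi}\int\mathcal A(\omega)
e^{n\psi(\omega)-\ii\omega u}\dd\omega .
\]
The exponent equals \(\ii\mu\omega(n-x)+n\tilde\psi(\omega)\), where
\(\tilde\psi=\psi-\ii\mu\omega\) satisfies \(\re\tilde\psi\le-c\omega^2\) and
\(\tilde\psi'=O(|\omega|)\). For \(n\asymp u\), each derivative of
\(y\mapsto\mathcal A(y/\sqrt u)\exp\{n\tilde\psi(y/\sqrt u)\}\) is therefore
\(O(e^{-cy^2})\). Substituting \(\omega=y/\sqrt u\) and integrating by parts gives
\begin{equation}
|\mathcal J_n[\mathcal A]|\le C_Ju^{-1/2}V_n^{-J}\qquad\text{for every }J.
\label{eq:kernel}
\end{equation}
For bounded \(V_n\), the same substitution shows that
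\(\sqrt u\,\mathcal J_n[\mathcal A]\) is within \(o(1)\) of \(\mathcal A(0)\) times
the centered normal density of variance \(\Lambda_{zz}/\mu^3\) at
\((n-x)/\sqrt u\). A Riemann sum, with \eqref{eq:kernel} controlling the tails,
gives \(\sum_n\mathcal J_n[\mathcal A]=\mathcal A(0)+o(1)\) over the window.

Now let \(\mathcal A\) be the amplitude in \eqref{eq:bracket} for the function
\(a\), and put \(\tilde{\mathcal A}=\mathcal A\cdot(\ii\omega/(e^\psi-1))^j\). This
is an amplitude of the same kind, and \(\tilde{\mathcal A}(0)=a(\rho)\mu^{-j}\).
The quantity \(\mathcal J_n[(\ii\omega)^j\mathcal A]\) is the \(j\)th forward
difference in \(n\) of \(\mathcal J_n[\tilde{\mathcal A}]\). Sum by parts \(j\)
times. The boundary terms are negligible by \eqref{eq:kernel}, which leaves
\[
(-1)^j\sum_n\nabla^jf(n)\,\mathcal J_n[\tilde{\mathcal A}].
\]
The backward difference \(\nabla^jf(n)\) is an average of \(f^{(j)}\) over
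\([n-j,n]\). It thus equals \(f_0+O(\|f^{(j)}-f_0\|V_n^3)\), and
\eqref{eq:kernel} with \(J=5\) finishes the proof.
\end{proof}

We record the norms to which the rule will be applied. Write \(\delta=\delta(x)\)
and \(\eps=\delta\sqrt u\). Then
\[
cu^{-2}\le\delta=O(u^{-1-\gamma}),\qquad \eps=o(u^{-1/2}),\qquad
\eps^2+\eps/u=o(\delta).
\]
The function \(\delta(\cdot)\) is locally Lipschitz with
\(|\delta'(n)|\le C\delta(n)/n\), so \(\delta(n)\asymp\delta\) for \(n\asymp x\).
Near the window, Taylor's theorem gives \(r=O(\delta uV_n^2)=o(1)\),
\(r'=O(\eps V_n)\), and \(r''=\phi''(x)+O(\delta V_n/\sqrt u)\). Since
\(v''=(r'^2-r'')v\) and \(n/x=1+O(V_n/\sqrt u)\), we obtain
\begin{equation}
\begin{aligned}
&\|v-1\|=o(1), &&\|v'\|=O(\eps), &&\|v''+\phi''(x)\|=o(\delta),\\
&\|nv\|=O(u), &&\|(nv)'\|=O(1+u\eps), &&\|(nv)''+x\phi''(x)\|=o(u\delta),\\
&\|v/n-1/x\|=o(1/u), &&\|(v/n)'+1/x^2\|=o(\delta).
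\end{aligned}
\label{eq:norms}
\end{equation}
Negligible errors are smaller than every error term below, and we omit them.

\subsection{The law}

\begin{theorem}[Temperature--budget law]
\label{thm:main}
Under Assumptions~\ref{ass:steps}, \ref{ass:loss} and~\ref{ass:length}, for all
large \(k\) there is an interior \(t_k\in I\) such that \(A_k'>0\) to its left and
\(A_k'<0\) to its right. With \(\theta_k=\theta_k(t_k)\), we have
\(t_k\to T(\alpha)\), \(\theta_k\to1+\alpha\), and
\begin{align}
t_k&=T\!\left(\theta_k-1-\frac1{\log k}\right)-\frac{\kappa}{\log k}
+o\!\left(\frac1{\log k}\right),
\label{eq:law}\\
k\,(t_{k+1}-t_k)&=\frac{T'(\alpha)}{\mu_*^2}\,\phi''(n_k)
+\frac{\kappa}{\log^2k}+o\bigl(\delta(n_k)\bigr).
\label{eq:increment}
\end{align}
These statements are uniform over length weights with the same \(C_0\) and
\(\gamma\).
\end{theorem}

\begin{proof}
Take \(s=t\). Since \(\Lambda(\bar\rho;t,t)\ge\Lambda^*(\bar\rho)\ge b\ge0\), the
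risk level \(\rho\) is within \(o(1)\) of \([0,\bar\rho]\) for every \(t\). Each
bracket below is evaluated by Lemma~\ref{lem:rule} and \eqref{eq:norms}. In
particular \(\br v1=1+o(1)\).

\emph{Step 1: one peak.} Equations \eqref{eq:identities}, \eqref{eq:local} and
\eqref{eq:diagonal} give
\begin{align}
-A_k'/N&=\br vD+\br{v/n}d=D(\rho,t)\br v1+O(\eps+1/u),
\label{eq:first}\\
-A_k''/N&=\br{nv}{zD^2}+\br v{D_t+2zDd}+\br{v/n}{D_{0}},\notag
\end{align}
where \(D_0=d_t+zd^2\). Write \(D(z,t)\) as \(D(\rho,t)\) plus \(z-\rho\) times a
bounded holomorphic function. This yields
\begin{equation}
\br{nv}{zD^2}=O\bigl(uD(\rho,t)^2+(1+u\eps)|D(\rho,t)|+u\delta\bigr).
\label{eq:square}
\end{equation}
Consequently
\begin{equation}
D(\rho,t)=O(\eps+1/u)\quad\Longrightarrow\quad
-A_k''(t)/N=D_t(\rho,t)+o(1)\ge c .
\label{eq:second}
\end{equation}
By \eqref{eq:first}, \(A_k'(\underline t)>0>A_k'(\overline t)\), and every zero of
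\(A_k'\) satisfies the hypothesis of \eqref{eq:second}. A continuously
differentiable function that has negative slope at each of its zeros has at most
one zero. This gives \(t_k\), and \(t_k=T(\rho)+o(1)\). It follows that
\(\Lambda^*(\rho)=\phi'(x)+o(1)=b+o(1)\). Hence, at \(t=t_k\), we have
\(\rho\to\alpha\), \(t_k\to T(\alpha)\), \(\mu\to\mu_*\) and \(x/n_k\to1\).

\emph{Step 2: location.} Work at \(t=t_k\), and let
\(\eta=\br v{z-\rho}/\br v1=O(\eps)\). Expanding \(D\) to second order in
\(z-\rho\), and using \(\eta^2=o(\delta)\), we find
\[
\br vD=\br v1\,D(\rho+\eta,t_k)+O(\delta),\qquad
\br{v/n}d=\frac{d(\rho,t_k)+o(1)}x .
\]
These two brackets sum to zero, so
\begin{equation}
D(\rho+\eta,t_k)=-\frac{\mu\,d(\rho,t_k)}u+o(1/u).
\label{eq:foc}
\end{equation}
To identify \(\rho+\eta\), let \(f=(x/n-1)v\). Then \(\|f\|=O(u^{-1/2})\), and
\(f'=(x/n-1)v'-xv/n^2\) satisfies \(\|f'+1/x\|=o(1/u)\). Thus
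\(\br f1=O(u^{-1/2})\) and \(\br f{z-\rho}=(1+o(1))/u\). Since \(v+f=xv/n\),
equations \eqref{eq:identities} and \eqref{eq:local} give
\[
\theta_k-1-\rho=\frac{\br{v+f}{z-\rho}}{\br{v+f}1}
=\eta+\frac{1+o(1)}u+O(\eps/\sqrt u).
\]
The last term is \(O(\delta)=o(1/u)\). So \(\rho+\eta=\theta_k-1-1/u+o(1/u)\), and
in particular \(\theta_k\to1+\alpha\). Insert this in \eqref{eq:foc} and apply the
mean value theorem in \(t\). The result is \eqref{eq:law}.

\emph{Step 3: the increment.} At \(t_k\) we have \(\partial_s\Psi_0=0\), so we may
replace \(\partial_s\Psi_1\) in \eqref{eq:identities} by
\(\partial_s\Psi_1-(1+\rho)\partial_s\Psi_0\). Then \eqref{eq:local} gives
\[
A_{k+1}'(t_k)=\frac{(k+1)N}{k^2}
\Bigl(\br v{(z-\rho)D}+\br{v/n}{(z-\rho)d}\Bigr).
\]
In the first bracket, the constant part \(D(\rho,t_k)\) of \(D\) contributes
\(O((\eps+1/u)\eps)=o(\delta)\). The rest vanishes to second order at \(\rho\) and
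contributes \(-D_z\phi''(x)/\mu^2+o(\delta)\). The second bracket is
\(d/(\mu x^2)+o(\delta)\). The bound on \(\phi'''\) gives
\(\phi''(x)=\phi''(n_k)+o(\delta)\). With \(D_t\) evaluated at
\((\alpha,T(\alpha))\), we conclude that
\begin{equation}
A_{k+1}'(t_k)=\frac{ND_t}k\left(\frac{T'(\alpha)}{\mu_*^2}\phi''(n_k)
+\frac\kappa{u^2}+o(\delta)\right).
\label{eq:next}
\end{equation}
Implicit differentiation of \eqref{eq:saddle} shows that \(\rho\), \(x\) and
\(\log N\) have derivatives \(O(u)\) in \((t,u)\). They therefore change by
\(O(u/k)\) when we pass from \((t_k,k)\) to \((t,k+1)\) with \(|t-t_k|\le1/k\). By
\eqref{eq:second}, \(A_{k+1}''=-N(D_t+o(1))\) throughout that interval. Since
\eqref{eq:next} is \(o(N/k)\), the interval contains the zero \(t_{k+1}\) of
\(A_{k+1}'\). The mean value theorem now gives \eqref{eq:increment}.
\end{proof}

\begin{corollary}[Gamma-type lengths]
\label{cor:gamma}
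Let \(w_n=n^{\nu-1}e^{-bn}\), with \(\nu\in\R\). Uniformly in
\(b\in[0,\Lambda^*(\bar\rho)]\),
\[
t_k=T(\alpha)-\frac{\nu T'(\alpha)+\kappa+o(1)}{\log k}.
\]
The sequence is eventually strictly increasing if \(\nu T'(\alpha)+\kappa>0\), and
eventually strictly decreasing if this number is negative.
\end{corollary}

\begin{proof}
Here \(\phi''(x)=\nu/x^2\), so \eqref{eq:increment} reads
\(t_{j+1}-t_j=(\nu T'(\alpha)+\kappa+o(1))/(j\log^2j)\). Sum over \(j\ge k\).
\end{proof}

\begin{remark}[Scope]
\label{rem:scope}
Weights outside the window enter only through the upper bound \eqref{eq:tail}. The
conclusions at budget \(k\) therefore survive if weights with \(n>C\log k\) are
lowered or set to zero. For example, the results for \(w_n=1\) hold for lengths
uniform on \(\{1,\dots,n_{\max}\}\) whenever \(1\ll\log k\le cn_{\max}\). The proof
also applies to any smooth scalar decoding parameter that satisfies the
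assumptions.
\end{remark}

\section{A phase diagram for calibrated models}
\label{sec:phase}

\begin{definition}[Calibrated Gibbs sampler]
\label{def:gibbs}
Suppose that a task of length \(n\) consists of a prompt and one accepted
completion \(Y\), and that \(Y\) has a finitely supported law \(\pi\) given the
prompt. The sampler is a \emph{Gibbs sampler calibrated at \(\tau\)} if at
temperature \(t\) it draws from \(\pi_t\propto\pi^{\tau/t}\). We require the
nondegeneracy bounds \(\max_y\pi_t(y)\le e^{-cn}\) and
\(\Var_{\pi_t}(\log\pi)\ge cn-C\) for \(t\in I\).
\end{definition}

One example is ordinary tokenwise sampling with independent steps. The prompt
supplies i.i.d.\ logit vectors on a finite vocabulary, with ranges in \([c,C]\),
and the correct tokens are drawn independently from their softmax laws at
temperature \(\tau\). Another is sequence-level power sampling \cite{karan} from an
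autoregressive model; see Proposition~\ref{prop:lm}. In this section the interior
of \(I\) contains \([\tau,\tau(1+\bar\rho)]\).

\begin{lemma}[Indifference identity]
\label{lem:gibbs}
Consider a calibrated Gibbs sampler satisfying Assumption~\ref{ass:steps}, and put
\(\rho_0=t/\tau-1\). Then \(\Lambda(\rho_0;s,t)\) and \(G(\rho_0;s,t)\) do not
depend on \(s\), and \(\Lambda_{zs}(\rho_0;s,t)\ge c\). Assumption~\ref{ass:loss}
holds with \(T(\rho)=\tau(1+\rho)\), and \(\kappa=0\).
\end{lemma}

\begin{proof}
Let \(Z=\sum_y\pi(y)^{\tau/t}\), so that \(\pi=(Z\pi_t)^{1+\rho_0}\). Averaging
over \(Y\) gives
\[
M_n(z;s,t)=\E_n\Bigl[Z^{1+\rho_0}\sum_y\pi_s(y)\,\pi_t(y)^{\rho_0-z}\Bigr].
\]
At \(z=\rho_0\) this does not depend on \(s\), and so neither do \(\Lambda\) and
\(G\). At the same point, \(\partial_s\partial_z\log M_n\) is a weighted average
over prompts of
\[
\partial_s\E_{\pi_s}[-\log\pi_t]=\frac{\tau^2}{ts^2}\Var_{\pi_s}(\log\pi)\ge cn-C .
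\]
Divide by \(n\) and use Lemma~\ref{lem:spectral}(a), with Cauchy's estimate for the
\(z\)-derivative of the remainder. This gives \(\Lambda_{zs}\ge c\).

In particular \(D\) and \(d\) vanish on the line \(t=\tau(1+\rho)\). As a function
of \(\beta=\tau/t\), the loss \(L_n\) has second derivative
\(\Var_{\pi_t}(\log\pi)\ge cn-C\). The second \(\beta\)-derivative of
\(\rho^{-1}\log\E_ne^{\rho L_n}\) is a tilted mean of that quantity plus \(\rho\)
times a variance. So \(\ell(\rho,\cdot)\) is strongly convex in \(\beta\) for
\(\rho\ge0\), and its critical point is unique and nondegenerate.
\end{proof}

A \emph{schedule} \((s_1,\dots,s_k)\in I^k\) assigns a temperature to each sample.
Its value is \(\E[1-\prod_j(1-p_{s_j})]\), which is the allocation objective of
\cite{zhang}.

\begin{theorem}[Calibrated law and dichotomy]
\label{thm:dichotomy}
For a Gibbs sampler calibrated at \(\tau\), under Assumptions~\ref{ass:steps}
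and~\ref{ass:length},
\begin{equation}
\frac{t_k}\tau=\theta_k-\frac1{\log k}+o\!\left(\frac1{\log k}\right).
\label{eq:universal}
\end{equation}
Suppose also that \(\liminf_{x\to\infty}x^2|\phi''(x)|>0\). Then exactly one of the
following holds.
\begin{enumerate}[label=(\roman*)]
\item The sequence \(nw_n\) is eventually log-concave. For all large \(k\), we have
\(t_{k+1}>t_k\), and \((t_k,\dots,t_k)\) is the unique optimal schedule in \(I^k\).
\item The sequence \(nw_n\) is eventually log-convex. For all large \(k\), we have
\(t_{k+1}<t_k\), and \((s,t_k,\dots,t_k)\) is strictly better than
\((t_k,\dots,t_k)\) for every \(s\in I\setminus\{t_k\}\).
\end{enumerate}
\end{theorem}

\begin{proof}
Equation \eqref{eq:universal} is \eqref{eq:law} combined with
Lemma~\ref{lem:gibbs}. Under the additional hypothesis, \(\phi''\) eventually has
one sign and \(\delta\asymp|\phi''|\). Equation \eqref{eq:increment} becomes
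\begin{equation}
k(t_{k+1}-t_k)=(1+o(1))\,\tau\phi''(n_k)/\mu_*^2,
\label{eq:calincrement}
\end{equation}
which proves the two monotonicity claims.

For the schedules, fix \(t=t_k\). Let \(h_s=-\log(1-p_s)\) be the hazard, and put
\[
\Phi(s)=k\,\E\bigl[(1-p_t)^kh_s\bigr].
\]
Let \(F\) denote either \(\Phi\) or \(\Psi_0(\cdot,t)\). In both cases
\(F'(t)=A_k'(t)=0\). We claim that \(F''(s)\) has the sign of \(-\phi''\) at every
critical point \(s\in I\) of \(F\).

Take \(\rho,x,N\) at \((s,t)\). Since \(p_s,p_t\le e^{-cn}\), the integrands of
\(\Phi'\) and \(\Phi''\) differ from those of \(\partial_s\Psi_0\) and
\(\partial_s^2\Psi_0\) by at most \(Cn^2e^{-cn}\) times the integrand of
\(\Psi_0\). By \eqref{eq:tail}, the total difference is \(O(Ne^{-cu})\). So for
both choices of \(F\), Lemma~\ref{lem:local} gives
\begin{align*}
F'(s)/N&=\br v{\Lambda_s}+\br{v/n}{G_s},\\
F''(s)/N&=\br{nv}{\Lambda_s^2}+\br v{\Lambda_{ss}+2\Lambda_sG_s}
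+\br{v/n}{G_{ss}+G_s^2}.
\end{align*}
Let \(\rho_0=t/\tau-1\), which tends to \(\alpha\), and let \(\zeta=\rho-\rho_0\).
Lemma~\ref{lem:gibbs} gives \(\Lambda(\rho_0;s,t)=\Lambda^*(\rho_0)=b+o(1)\). Also
\(\Lambda(\rho;s,t)=b+o(1)\). Hence \(\zeta=o(1)\), uniformly in \(s\).

All \(s\)-derivatives of \(\Lambda\) and \(G\) vanish at \(z=\rho_0\), so they are
\(O(|\zeta|)\) at \(z=\rho\). Lemma~\ref{lem:rule} then yields
\[
F'(s)/N=\zeta\bigl(\Lambda_{zs}(\rho_0;s,t)+o(1)\bigr)+O(\eps).
\]
At a critical point this forces \(\zeta=O(\eps)\). The last two brackets in
\(F''/N\) are then \(O(\eps)=o(u\delta)\). In the first bracket, write
\(\Lambda_s(z)=\Lambda_s(\rho)+(z-\rho)a(z)\), where \(\Lambda_s(\rho)=O(\eps)\)
and \(a(\rho)\ge c\). The terms that contain \(\Lambda_s(\rho)\) contribute
\(O(u\eps^2+\eps)=o(u\delta)\). Lemma~\ref{lem:rule} with \(j=2\) evaluates the
remaining term:
\[
F''(s)/N=-\frac{a(\rho)^2}{\mu^2}\,x\phi''(x)+o(u\delta).
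\]
This proves the claim. As in Step~1 of Theorem~\ref{thm:main}, it follows that
\(t\) is the only critical point of \(F\). It is the strict global maximizer of
\(F\) in case (i), and the strict global minimizer in case (ii).

In case (i), the tangent bound for the concave function \(h\mapsto1-e^{-h}\) at
\(kh_t\) gives
\[
\E\bigl[1-e^{-\sum_jh_{s_j}}\bigr]
\le A_k(t)+\frac1k\sum_{j=1}^k\bigl(\Phi(s_j)-\Phi(t)\bigr).
\]
The sum is negative unless every \(s_j\) equals \(t\). In case (ii), moving one
sample from \(t\) to \(s\) changes the value by exactly
\((\Psi_0(s,t)-\Psi_0(t,t))/k\), which is positive.
\end{proof}

Summing \eqref{eq:calincrement} over the budgets above \(k\) gives
\[
t_k/\tau=1+\alpha+(1+o(1))\,\frac{\phi'(n_k)-b}{\mu_*}.
\]
Table~\ref{tab:phase} lists examples. The last three rows show that even a
perfectly calibrated model with independent tokens can have a falling optimal
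temperature.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Length weights \(w_n\) & \(t_k/\tau\) & Direction & One temperature optimal?\\
\midrule
\(1\) & \(1-1/u\) & rises & yes\\
\(n^{\nu-1}e^{-bn}\), \(\nu>0\) & \(1+\alpha-\nu/u\) & rises & yes\\
\(n^{\nu-1}e^{-bn}\), \(\nu<0\) & \(1+\alpha+|\nu|/u\) & falls & no\\
\(n^{-1}e^{-(\log n)^2/2}\) & \(1+(\log u)/u\) & falls & no\\
\(e^{-n^\nu}\), \(0<\nu<1\) & \(1+\nu\mu_*^{-\nu}u^{\nu-1}\) & falls & no\\
\bottomrule
\end{tabular}
\caption{Large-budget behavior of a calibrated Gibbs sampler, with \(u=\log k\).
The last term of each formula holds up to a factor \(1+o(1)\).}
\label{tab:phase}
\end{table}

\begin{remark}[Portfolios without calibration]
\label{rem:miscal}
In the general setting, \eqref{eq:square} also holds with \(D^2\) in place of
\(zD^2\). Hence
\(\partial_s^2\Psi_0(t_k,t_k)/N\to\Lambda_{ss}(\alpha;T(\alpha),T(\alpha))\). If
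this limit is positive, then moving one sample slightly away from \(t_k\) improves
pass@\(k\), in whichever direction \(t_k\) moves. For a calibrated Gibbs sampler
the limit is zero, which is why the length distribution decides the matter.
\end{remark}

\section{Completion-level models}
\label{sec:lm}

We now turn to autoregressive models, in which each token affects later logits. A
model with context length \(m\ge1\) and a finite vocabulary is a table of logits
\(\lambda(y\mid\mathbf c)\), indexed by a token \(y\) and the preceding \(m\)
tokens \(\mathbf c\). A task of length \(n\) requires \(n\) specified tokens. They
are generated by an order-\(m\) Markov chain with positive transition
probabilities, started from the end of the prompt. We call this chain the
\emph{teacher}. It need not be related to the model.

Tokenwise sampling draws each token from \(\operatorname{softmax}(\lambda/t)\).
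Power sampling draws the whole string with probability proportional to
\(\pi^{\tau/t}\), where \(\pi\) is the tokenwise law at a fixed temperature
\(\tau\in I\).

\begin{proposition}[Almost every finite-context model]
\label{prop:lm}
Suppose that the vocabulary has at least three tokens. For all logit tables
outside a Lebesgue-null set, and for every teacher, both samplers satisfy
Assumption~\ref{ass:steps}. For \(\rho\ge0\), the loss \(\ell(\rho,\cdot)\) is
strongly convex in \(1/t\), so Assumption~\ref{ass:loss} holds whenever its
minimizers are interior. If the teacher is \(\pi\), then power sampling is a Gibbs
sampler calibrated at \(\tau\).
\end{proposition}

\begin{proof}
Let \(S_j\) be the last \(m\) tokens. For tokenwise sampling, take \(g_n=0\) and
\[
\xi_j(t)=\log\sum_ye^{\lambda(y\mid S_{j-1})/t}-\lambda(Y_j\mid S_{j-1})/t .
\]
Only \eqref{eq:nonlattice} needs proof. Name three tokens \(0,1,2\). For
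\(y\in\{1,2\}\), consider the words
\[
y\,0^{m-1}\,y\,0^{m+1}\qquad\text{and}\qquad y\,0^m\,y\,0^m .
\]
Each leads from state \(0^m\) back to itself in \(2m+2\) steps, with positive
probability. Each uses the context \(0^m\) twice, and uses every context made of
one \(y\) and \(m-1\) zeros twice. The softmax normalizers therefore cancel, and
the two sums of losses differ by \(\pm\Delta_y/t\), where
\[
\Delta_y=\lambda(y\mid y0^{m-1})+\lambda(0\mid0^m)
-\lambda(0\mid y0^{m-1})-\lambda(y\mid0^m).
\]
The linear forms \(\Delta_1,\Delta_2\) are linearly independent. By the
Borel--Cantelli lemma, for almost every table \(\Delta_1\ne0\) and
\(\vartheta=\Delta_2/\Delta_1\) satisfies \(\dist(q\vartheta,\Z)\ge cq^{-2}\) for
all integers \(q\ne0\).

Let \(|\omega|\ge1\), put \(\omega'=\omega\Delta_1/(2\pi t)\), and let \(q\) be an
integer nearest to \(\omega'\). If \(q=0\), then \(\dist(\omega',\Z)\ge c\).
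Otherwise
\[
|\vartheta|\dist(\omega',\Z)+\dist(\vartheta\omega',\Z)
\ge\dist(q\vartheta,\Z)\ge c\omega^{-2}.
\]
In either case \(1-\cos(\omega\Delta_y/t)\ge c\omega^{-4}\) for some \(y\), which
proves \eqref{eq:nonlattice}. For almost every table no row of logits is constant,
so each \(\xi_j\) is strongly convex in \(1/t\). Strong convexity of \(\ell\)
follows as in Lemma~\ref{lem:gibbs}.

For power sampling, put \(\beta=\tau/t\). Then
\(L_n(t)=\beta L_n(\tau)+\log\sum_{\mathbf y}\pi(\mathbf y\mid S_0)^\beta\), where
the sum is over strings of length \(n\). This sum is \(M_n(1-\beta;\tau,\tau)\) for
the tokenwise model with teacher \(\pi\) and a fixed initial state. By
Lemma~\ref{lem:spectral} and Cauchy's estimate, its logarithm is
\(n\Lambda_0(\beta)+g_n(S_0,t)\), with \(\Lambda_0''>0\) and \(g_n\) as required.
Take \(\beta\xi_j(\tau)+\Lambda_0(\beta)\) as the new step loss. The two words
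still differ by \(\pm\Delta_y/t\), so \eqref{eq:nonlattice} holds. The second
\(\beta\)-derivative of \(L_n\) is \(\Var_{\pi_t}(\log\pi)=n\Lambda_0''+O(1)\),
which gives convexity and the variance bound. Finally, changing one token changes
\(\pi(\mathbf y)\) by a bounded factor. Hence all next-token probabilities under
\(\pi_t\) are at most \(1-c\), and \(\max\pi_t\le e^{-cn}\).
\end{proof}

Tokenwise sampling from a calibrated autoregressive model is generally not a Gibbs
sampler. Its law has one model-dependent coefficient, which measures how much
diversity heating buys. Let \(H_n(t)\) be the entropy of \(n\) tokens sampled at
temperature \(t\), given the prompt. Define the entropy slope and the Fisher
information per token by
\[
\dot H=\lim_{n}H_n'(\tau)/n,\qquad
\mathcal I=\lim_n\E_n[L_n'(\tau)^2]/n .
\]

\begin{corollary}[Calibrated tokenwise sampling]
\label{cor:tokenwise}
In Proposition~\ref{prop:lm}, use tokenwise sampling and let the teacher be the
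model at an interior temperature \(\tau\). For \(w_n=n^{\nu-1}\),
\[
t_k=\tau-\frac{\nu\dot H/\mathcal I+o(1)}{\log k}.
\]
For flat weights, \(t_k\) is eventually strictly increasing if \(\dot H>0\), and
eventually strictly decreasing if \(\dot H<0\).
\end{corollary}

\begin{proof}
At \(t=\tau\), the score identities give \(\E_nL_n'=0\),
\(\E_nL_n''=\E_n[L_n'^2]\) and \(H_n'=-\Cov(L_n,L_n')\). Compare them with
\eqref{eq:slope} and its derivatives in \(t\) and \(z\) at \((0,\tau)\). Both
limits exist, and there \(D=d=0\), \(D_t=\mathcal I\) and \(D_z=-\dot H\). So
Assumption~\ref{ass:loss} holds with \(\bar\rho=0\), and \(T(0)=\tau\),
\(T'(0)=\dot H/\mathcal I\), \(\kappa=0\). Apply Corollary~\ref{cor:gamma}.
\end{proof}

For flat weights, convergence to the calibration temperature needs neither finite
memory nor a nonlattice condition.

\begin{proposition}[Arbitrary memory]
\label{prop:memory}
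Let the logits on a finite vocabulary be arbitrary functions of the prompt and the
whole prefix, with ranges in \([c,C]\). Draw an infinite string from the model at
temperature \(\tau\in I\), and let the task of length \(n\) require its first
\(n\) tokens. For tokenwise sampling, \(w_n=1\) and \(k\ge2\), every maximizer of
\(A_k\) is within \(C/\sqrt{\log k}\) of \(\tau\).
\end{proposition}

\begin{proof}
The increments of \(L_n(t)\) lie in a fixed interval
\([c_1,c_2]\subset(0,\infty)\). Let \(U\) be the maximum of \(k\) standard
exponential variables, independent of each other and of the string. In this proof
\(\E\) is the ordinary expectation over the prompt, the string and \(U\). Since
\(\Pr(U\ge-\log p)=1-(1-p)^k\), we have \(A_k(t)=\E K_t\), where
\(K_t=\#\{n\ge1:L_n(t)\le U\}\).

Given \(U\), the index \(\sigma=K_\tau+1\) is a bounded stopping time, and
\(\sigma\ge U/c_2\). Put \(\Delta=L_\sigma(t)-L_\sigma(\tau)\). Optional stopping
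for the likelihood ratio gives \(\E e^{-\Delta}=1\), so \(\E\Delta_-\le1\). The
conditional relative entropy at each step is at least \(c(t-\tau)^2\), and
\(\E U\ge\log k\). Hence \(\E\Delta_+\ge\E\Delta\ge c(t-\tau)^2\log k\). Finally,
\(L_\sigma(t)-L_{K_t}(t)>\Delta\) implies
\(K_t\le\sigma-\Delta_+/c_2+\Delta_-/c_1\). Therefore
\[
A_k(t)-A_k(\tau)\le1+1/c_1-c(t-\tau)^2\log k .
\]
At a maximizer the left side is nonnegative.
\end{proof}

\section{Diagnostics for future tests}

Both \(t_k\) and \(\theta_k\) can be read from a temperature sweep, without
knowing the task lengths. This suggests three checks at large budgets:
\begin{enumerate}
\item test whether \(t_k/(\theta_k-1/\log k)\) is nearly constant in \(k\), as
\eqref{eq:universal} predicts;
\item reweight one benchmark by solution length, and test whether log-concave and
log-convex size-biased weights move \(t_k\) in opposite directions;
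\item treat a rising \(t_k\) together with a persistent portfolio gain as evidence
against the calibrated Gibbs model, for instance through the mechanism of
Remark~\ref{rem:miscal}.
\end{enumerate}
With flat weights and \(\tau=1\), the leading terms give
\(1-1/\log100\approx0.78\) at \(k=100\), close to the value \(0.8\) in \cite{chen}.
We do not count this as confirmation. The hypotheses have not been checked for
that model, and we do not bound the error at \(k=100\).

\section{Related work and claim boundaries}

\paragraph{Temperature and the budget.}
Our starting point is \cite{jeong}. Its ordering theorem holds at every \(k\),
assuming a response order and single-peakedness. Ours holds at large \(k\) for a
generative class of tasks, so neither result contains the other. Within that class
we prove single-peakedness and obtain the position, speed and direction of the
peak. In \cite{pgs}, the optimal decoder for fixed constraints does not depend on
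\(k\), and the budget enters through a rule for choosing the entropy floor. Here
it enters only through pass@\(k\). That the marginal tasks have success
probability of order \(1/k\) is discussed in both \cite{jeong} and \cite{orly}.

\paragraph{Guessing and inference scaling.}
Ar\i kan \cite{arikan} tied guessing moments to R\'enyi entropy of order
\(1/(1+\rho)\). The optimality of tilted laws for independent guesses is developed
in \cite{hanawal,boztas,salamatian}, and the identity \(T(\rho)=\tau(1+\rho)\)
belongs to that line of work. Salamatian et al.\ \cite{salamatian} also show, for
strings of one given length and at the level of exponents, that the best tilt
depends on the number of guesses. This is the closest mathematical precedent. An
analysis of exponents does not see the \(1/\log k\) term or the sign of
\(t_{k+1}-t_k\), and it does not separate the two cases of
Theorem~\ref{thm:dichotomy}. Power laws for pass@\(k\) at a fixed temperature are
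explained in \cite{levi,schaeffer} by the lower tail of the success distribution.
Equation~\eqref{eq:universal} links their exponent to the best temperature.

\paragraph{Configuration portfolios.}
The allocation problem and its convex relaxation come from \cite{zhang}, and
\cite{jeong} gives an endpoint test for mixing two configurations. Our tangent
bound is the first-order condition for that convex problem. Orly, Shem-Ur and Oz
\cite{orly} measure the modest gain from portfolios and explain it through the
overlap of taskwise temperature profiles. Theorem~\ref{thm:dichotomy}(i)
identifies a class of models in which the gain is exactly zero.

\paragraph{Renewal methods.}
With flat weights and tokenwise sampling, \(A_k\) is an expected longest matching
prefix. At the calibration temperature this is essentially the depth of a trie,
for which Mellin and renewal methods are standard \cite{janson}, as are Diophantine
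conditions \cite{frv}. The case \(j=0\) of Lemma~\ref{lem:rule} is a weighted
renewal theorem of the kind proved in \cite{borovkov}. The likelihood-ratio step in
Proposition~\ref{prop:memory} is the no-hypercompression argument of source coding
\cite{barron}.

\paragraph{Priority statement.}
As far as we know, the laws \eqref{eq:law}, \eqref{eq:increment} and
\eqref{eq:universal} and the dichotomy of Theorem~\ref{thm:dichotomy} are new. We
claim neither the empirical pattern nor the classical tools listed above.

\section{Limitations and conclusion}

The expansions are in \(1/\log k\), so they may become accurate slowly, and we
give no explicit threshold for the budget. The sharp results need finite-state
dependence, with constants that may be poor for long contexts. They do not cover
verifiers that accept many structurally different solutions, or length
distributions with superexponential tails. The dichotomy omits the borderline case
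\(\liminf x^2|\phi''(x)|=0\). Its schedules are fixed in advance and hold the
temperature constant within each sample. Verifier error and dependence between
samples are outside the model.

Within this setting, a large budget acts on the choice of temperature as a risk
parameter, equal to \(\theta_k-1-1/\log k\). For a calibrated Gibbs sampler, the
best temperature is then determined by the shape of the pass@\(k\) curve. It rises
when the size-biased lengths are log-concave and falls when they are log-convex,
and the same condition decides whether one temperature is enough.

\section*{Tool-use disclosure}

An AI system produced the results and the text. No numerical experiment or computer
algebra was used, and the proofs have not been machine-checked.

\appendix

\section{Additional proof details}
\label{app:spectral}

\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
Define the matrix
\[
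P_z(i,j)=\E\bigl[e^{(1+z)\xi_1(t)-\xi_1(s)}\mathbf 1\{S_1=j\}\bigm|S_0=i\bigr].
\]
It is entire in \(z\) and smooth in \((s,t)\), and
\[
M_n=\sum_i\Pr(S_0=i)\,e^{(1+z)g_n(i,t)-g_n(i,s)}\,(P_z^n\mathbf 1)_i .
\]
For real \(z\) the matrix is primitive. By the Perron--Frobenius theorem it has a
simple dominant eigenvalue \(e^\Lambda\), whose spectral projection \(\Pi\) has
positive entries. By compactness, the spectral gap persists for small \(|\im z|\),
and \(\Lambda\) and \(\Pi\) remain smooth and holomorphic in \(z\). Locally in the
parameters,
\[
P_z^n=e^{n\Lambda}\Pi+\frac1{2\pi\ii}\oint\zeta^n(\zeta-P_z)^{-1}\dd\zeta ,
\]
where the contour is a fixed circle of radius smaller than \(|e^\Lambda|\). The
integral and its derivatives are exponentially smaller than \(|e^{n\Lambda}|\).
Together with the convergence of \(g_n\), this proves (a). The coefficient \(e^G\)
is positive for real \(z\), so its logarithm is defined nearby.

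Now let \(\rho\) be real, let \(\mathbf r\) be a positive right eigenvector of
\(P_\rho\), and put
\[
Q_\omega(i,j)=e^{-\Lambda(\rho)}P_{\rho+\ii\omega}(i,j)\,\mathbf r_j/\mathbf r_i .
\]
Then \(Q_0\) is stochastic, and \(|Q_\omega^l|\le Q_0^l\) entrywise. The ratio
\(Q_\omega^{m_0}(i_0,i_0)/Q_0^{m_0}(i_0,i_0)\) is the characteristic function of
\(W\) under a tilted law whose density is bounded below. One minus its squared
modulus is therefore at least \(c\,\E[1-\cos\omega(W-W')]\), which is at least
\(c\min(\omega^2,|\omega|^{-C})\). For \(|\omega|\ge1\) the last bound is
\eqref{eq:nonlattice}. For \(0<|\omega|<1\) it follows from
\(1-\cos(ly)\le l^2(1-\cos y)\) with \(l=\lceil1/|\omega|\rceil\).

By primitivity there is an \(m_1\) such that all entries of \(Q_0^{m_1}\) are at
least \(c\). In the maximum row-sum norm we thus have
\begin{equation}
\|Q_\omega^{m_1+m_0}\|_\infty\le1-c\min(\omega^2,|\omega|^{-C}).
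\label{eq:contraction}
\end{equation}
By the product rule, \(\partial(P_z^n)\) is a sum of \(O(n^2)\) products. Each has
at most two differentiated factors, of total size \(O((1+|z|)^2)\), and at most
three undifferentiated blocks. Apply \eqref{eq:contraction} to the longest block.
This gives
\[
|\partial M_n(\rho+\ii\omega)|\le Cn^2(1+|z|)^2e^{n\Lambda(\rho)}
\exp\{-cn\min(\omega^2,|\omega|^{-C})\},
\]
and (b) follows from \(e^{-y}\le C_Jy^{-J}\).

Inequality \eqref{eq:contraction} also bounds the spectral radius, so
\(\re\Lambda(\rho+\ii\omega)\le\Lambda(\rho)-c\omega^2\) for small \(\omega\).
Hence \(\Lambda_{zz}>0\). Since \(p_t\le1\), the function \(\Lambda\) is
nondecreasing on all of \(\R\). A strictly convex nondecreasing function on \(\R\)
has a positive derivative, which completes (c).
\end{proof}

\end{document}
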